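# Initial states of agreeable solutions of variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask from which initial states an autonomous infinite horizon variational problem in $\mathbb R^n$ has an agreeable solution. The integrand belongs to Zaslavski's class of continuous coercive integrands, convex in the velocity, and has the asymptotic turnpike property. No smoothness is assumed. We prove that every state has an agreeable solution if and only if the normalized finite horizon values converge. Otherwise the states that have one form a closed connected set which contains the turnpike and admits an essential map to the circle. Conversely, every connected smooth submanifold, with or without boundary, which is closed in $\mathbb R^n$ and admits such a map arises in this way from an integrand of quadratic growth in the velocity. We also show that under the asymptotic turnpike property every agreeable solution is strongly agreeable.

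**Mathematics Subject Classification (2020).** 49J99, 49L25.

**Keywords.** Agreeable function, almost periodic function, essential map, infinite horizon problem, turnpike property.

## 1. Introduction

This paper concerns the minimization, over long time intervals, of the functional
$$I^f(T_1,T_2,u)=\int_{T_1}^{T_2}f\big(u(t),u'(t)\big)\,dt,$$
where $u$ is an absolutely continuous (a.c.) function with values in $\mathbb R^n$. An agreeable solution, in the sense of Hammond and Mirrlees [9], is a plan whose initial part can be adopted at almost no loss whatever the horizon turns out to be, provided that it is distant. Zaslavski [15] identified these solutions for smooth integrands with a turnpike. We ask what happens in the full class of integrands of [15]: *from which initial states does an agreeable solution start?*

Fix $a>0$ and an increasing function $\psi:[0,\infty)\to[0,\infty)$ tending to infinity. As in [15], $\mathscr A$ consists of the continuous functions $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that:

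A(i) $f$ is convex in its second variable;

A(ii) $f(x,y)\ge\max\{\psi(|x|),\psi(|y|)|y|\}-a$;

A(iii) given $R,\varepsilon>0$, there are $r,\delta>0$ such that
$$|f(x_1,y_1)-f(x_2,y_2)|\le\varepsilon\max\{f(x_1,y_1),f(x_2,y_2)\}$$
whenever $|x_i|\le R$, $|y_i|\ge r$ and $|x_1-x_2|,|y_1-y_2|\le\delta$.

A basic neighborhood of $f$ in $\mathscr A$ is determined by $R,\varepsilon>0$. It consists of those $g$ for which $|f-g|\le\varepsilon$ when $|x|,|y|\le R$, and $(|f|+1)/(|g|+1)\in[(1+\varepsilon)^{-1},1+\varepsilon]$ when $|x|\le R$.

Let $\sigma^f(0,T,x)$ be the infimum of $I^f(0,T,u)$ subject to $u(0)=x$, and let $U^f(0,T,x,y)$ be the infimum subject also to $u(T)=y$. Put
$$\mu(f)=\inf_u\liminf_{T\to\infty}T^{-1}I^f(0,T,u),\qquad s^f(T,x)=\sigma^f(0,T,x)-T\mu(f).$$
An a.c. function $u:[0,\infty)\to\mathbb R^n$ is *good* if $I^f(0,T,u)-T\mu(f)$ is bounded. Good functions are bounded, and $\Omega(u)$ denotes the set of limit points of $u(t)$ as $t\to\infty$. The integrand has the *asymptotic turnpike property* (ATP) if all good functions have the same limit set. This compact set is the *turnpike* $H(f)$.

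An a.c. function $v:[0,\infty)\to\mathbb R^n$ is *agreeable* if, given $T_0,\varepsilon>0$, for every sufficiently large $T$ there is an a.c. function $u$ on $[0,T]$ with
$$u=v\ \text{ on }[0,T_0],\qquad I^f(0,T,u)\le\sigma^f\big(0,T,v(0)\big)+\varepsilon .\tag{1.1}$$
It is *strongly agreeable* if, given $T_0,\varepsilon>0$, there are $T_1$ and a neighborhood $\mathscr U$ of $f$ such that (1.1) can be satisfied for every $T>T_1$ with any $g\in\mathscr U$ in place of $f$. Our object of study is the set
$$E(f)=\{v(0)\mid v\text{ is agreeable}\}.$$

Zaslavski [15, Theorem 1.4] considered integrands with ATP in a subclass $\mathscr M$ of $C^1$ integrands with positive definite Hessian in $y$. He proved that for them agreeable, strongly agreeable and c-optimal functions coincide, which gives $E(f)=\mathbb R^n$. For control problems, Khlopin [13, Theorem 5.7] characterized agreeable solutions on the assumption that the finite horizon values converge to a locally Lipschitz function.

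Convergence of $s^f(T,\cdot)$ is a question about the large time behavior of a Hamilton–Jacobi equation. Positive answers are known for strictly convex Hamiltonians, which correspond to integrands differentiable in $y$, and under related conditions [1], [4], [5], [11]. Convergence can fail for merely convex Hamiltonians [1]. These works lead to sufficient conditions for the existence of agreeable solutions. We know of no earlier converse, and of no description of $E(f)$ when convergence fails.

A continuous map into the unit circle $\mathbb S^1\subset\mathbb C$ is *essential* if it is not of the form $e^{i\phi}$ with $\phi$ real and continuous. Our first main result is a dichotomy.

**Theorem 1.1.** *Let $f\in\mathscr A$ have ATP. Then $E(f)$ is closed and connected, it contains $H(f)$, and exactly one of the following alternatives holds.*

(I) *$E(f)=\mathbb R^n$, and $s^f(T,\cdot)$ converges locally uniformly as $T\to\infty$.*

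(II) *$E(f)\ne\mathbb R^n$. There are $\lambda>0$ and a locally Lipschitz map $\Theta:E(f)\to\mathbb S^1$, whose restriction to $H(f)$ is essential, such that*
$$\Theta\big(v(t)\big)=e^{i\lambda t}\,\Theta\big(v(0)\big),\qquad t\ge0,$$
*for every agreeable $v$. At every $x\in E(f)$, the function $s^f(\cdot,x)$ has no limit at infinity and $f(x,\cdot)$ has a point of nondifferentiability.*

Thus under ATP convergence is necessary for existence from all states. Without ATP it is not (Example 2.3). Each condition in the next corollary excludes (II).

**Corollary 1.2.** *Let $f\in\mathscr A$ have ATP. Then $E(f)=\mathbb R^n$ in each of the following cases:*

1. *$f(x,\cdot)$ is differentiable for at least one $x\in H(f)$;*
2. *$s^f(T,x)$ converges for at least one $x\in H(f)$;*
3. *$H(f)$ admits no essential map to $\mathbb S^1$;*
4. *$E(f)$ contains the convex hull of $H(f)$.*

Our second main result shows that, for smooth sets, there are no restrictions besides those of Theorem 1.1.

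**Theorem 1.3.** *Let $\psi(t)=t$. Let $M\ne\mathbb R^n$ be a closed subset of $\mathbb R^n$ which is a $C^\infty$ submanifold, with or without boundary. For a smooth simple closed curve $K\subset M\setminus\partial M$ the following assertions are equivalent:*

1. *some $f\in\mathscr A$ with ATP satisfies $H(f)=K$ and $E(f)=M$;*
2. *$M$ is connected, and some continuous map $M\to\mathbb S^1$ is essential on $K$.*

*Moreover, $M=E(f)$ for some $f\in\mathscr A$ with ATP if and only if $M$ is connected and admits an essential map to $\mathbb S^1$, that is, $H^1(M;\mathbb Z)\ne0$.*

For instance, under ATP the states with no agreeable solution can form an open disc in $\mathbb R^2$ or an open solid torus in $\mathbb R^3$. They cannot form an open ball in $\mathbb R^3$. We do not determine which nonsmooth sets occur.

Finally, under ATP the same set $E(f)$ answers the question for strongly agreeable solutions.

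**Theorem 1.4.** *If $f\in\mathscr A$ has ATP, then every agreeable function is strongly agreeable.*

Several ideas in the proofs are borrowed. Almost periodicity of precompact orbits of contraction semigroups goes back to Dafermos and Slemrod [3]; see Charfi [2] for Lax–Oleinik operators. Time averaging of periodic solutions appears in [12], and rescaling of time along optimal curves in [4]. That eigenfunctions of a flow with nonzero eigenvalue are essential is part of Schwartzman's theory [14], and the complement of $E(f)$ resembles the phaseless sets of Winfree and Guckenheimer [8]. Along $K$, the integrand of Theorem 1.3 produces travelling waves like those in the example of [1].

Section 2 describes agreeable functions through a time average of $s^f$. Section 3 collects auxiliary results, and Section 4 proves the statements of Section 2. Theorems 1.1, 1.3 and 1.4 are proved in Sections 5, 6 and 7.

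## 2. The mean value function

Fix $f\in\mathscr A$ and write $s=s^f$, with $s(0,\cdot)=0$. Set
$$J(T_1,T_2,u)=I^f(T_1,T_2,u)-(T_2-T_1)\mu(f),$$
$$\pi(x)=\inf_{u(0)=x}\liminf_{T\to\infty}J(0,T,u),\qquad m(x)=\lim_{T\to\infty}\frac1T\int_0^Ts(t,x)\,dt,$$
and
$$\begin{aligned}\Gamma(T_1,T_2,u)&=J(T_1,T_2,u)-\pi(u(T_1))+\pi(u(T_2)),\\ \Delta(T_1,T_2,u)&=J(T_1,T_2,u)-m(u(T_1))+m(u(T_2)).\end{aligned}$$
As in [15], $u$ is *perfect* if $\Gamma(0,t,u)=0$ for all $t>0$.

**Theorem 2.1.** *Let $f\in\mathscr A$. Then $m$ is well defined and locally Lipschitz, and $\Delta\ge0$. An a.c. function $v$ is agreeable if and only if $\Delta(0,t,v)=0$ for all $t>0$.*

*Agreeable functions are good and take their values in $E(f)$, and $E(f)$ is closed. If $u$ is good, then every point of $\Omega(u)$ is the initial state of an agreeable function with values in $\Omega(u)$.*

**Theorem 2.2.** *Let $f\in\mathscr A$ have ATP. Then $E(f)$ is the set of points at which $m-\pi$ attains its maximum. An a.c. function $v$ is agreeable if and only if it is perfect and $v(0)\in E(f)$.*

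In constructing integrands we use the following observation. When $\psi(t)=t$, a continuous $f$ which is convex in $y$ belongs to $\mathscr A$ if
$$f(x,y)\ge|x|+|y|^2,\qquad f(x,y)=2|y|^2+O(1+|y|)\ \text{ uniformly for bounded }x.\tag{2.1}$$
Note also that $2(|y|-1)_+^2\ge|y|^2-2$.

**Example 2.3.** Let $\psi(t)=t$ and identify $\mathbb R^2$ with $\mathbb C$. Take a smooth nonradial function $\varphi$ supported in $\{|x|<1/2\}$, with $|\nabla\varphi|\le1$. Put $X(x)=i\beta(|x|)x$, where $\beta$ is smooth, $0\le\beta\le1$, $\beta=1$ on $[0,1/2]$ and $\beta=0$ on $[1,\infty)$. Then
$$f(x,y)=|y-X(x)|+(|x|-1)_+\max\{1,|y|\}+2(|y|-1)_+^2+\nabla\varphi(x)\cdot y+4$$
satisfies (2.1). The derivative of $t\mapsto\varphi(e^{i(T-t)}u(t))$ has modulus at most $|u'-X(u)|$, and it vanishes when $|u|>1$. Hence, with $x=u(0)$,
$$I^f(0,T,u)-4T\ge\varphi(e^{iT}x)-\varphi(x)+\int_{\{|u|>1\}}\max\{|u||u'|,\ |u|-1\}\,dt .$$
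For $|x|\le1$ the trajectory of $X$ is therefore optimal for every horizon. So $\mu(f)=4$ and $s(T,x)=\varphi(e^{iT}x)-\varphi(x)$ for these $x$.

For $|x|>1$ and small $\delta>0$, the right-hand side is at least $\min\{\delta T,(|x|^2-(1+\delta)^2)/2\}$. Moving radially to the unit circle at unit speed and resting there has normalized cost $(|x|^2-1)/2$, so this motion is agreeable. Thus $E(f)=\mathbb R^2$, although $s(T,\cdot)$ does not converge.

## 3. Auxiliary results

Let $B_R$ be the closed ball of radius $R$ about the origin. We call $u$ *$g$-optimal on $[0,T]$* if $I^g(0,T,u)=\sigma^g(0,T,u(0))$. Throughout this section $f\in\mathscr A$. The first three propositions are results of Zaslavski, quoted from [15], where the original sources are given.

**Proposition 3.1** ([15], Section 2 and Propositions 1.3, 3.3, 3.9). *The function $\pi$ is continuous and tends to infinity at infinity, and $\Gamma\ge0$. Good functions are bounded. A good perfect function starts from every point.*

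**Proposition 3.2** ([15], Propositions 3.1, 3.5). *For $g\in\mathscr A$, a $g$-optimal function exists for every horizon and initial state. Given $R$, there are $R'$ and a neighborhood $\mathscr U$ of $f$ such that the conditions*
$$g\in\mathscr U,\quad T\ge1,\quad u(0)\in B_R,\quad I^g(0,T,u)\le\sigma^g(0,T,u(0))+1$$
*imply $u([0,T])\subset B_{R'}$.*

**Proposition 3.3** ([15], Propositions 3.7, 3.8). *Given $L>1$ and $R,\varepsilon>0$, the following holds for all $g$ in some neighborhood of $f$ and all $T\in[1,L]$:*

(i) *$|U^f(0,T,x,y)-U^g(0,T,x,y)|\le\varepsilon$ for $x,y\in B_R$;*

(ii) *$|I^f(0,T,u)-I^g(0,T,u)|\le\varepsilon$ whenever one of these integrals is at most $R$.*

Next is Tonelli's compactness theorem; see [10] for lower semicontinuity with nonsmooth integrands.

**Proposition 3.4.** *Let $u_k:[0,T_k]\to B_R$ be a.c., let $T_k\to\infty$, and assume that $\limsup_kI^f(0,t,u_k)<\infty$ for each $t$. Then a subsequence converges locally uniformly to an a.c. function $u$, and along it $I^f(0,t,u)\le\liminf_k I^f(0,t,u_k)$ for each $t$.*

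Almost periodicity is understood in the sense of Bohr. The following facts are due to Bohr and Fréchet; see [7].

**Proposition 3.5.** (i) *Let $p:\mathbb R\to\mathbb R$ be almost periodic. Then $\sup p=\limsup_{T\to\infty}p(T)$. The coefficients*
$$\hat p(\lambda)=\lim_{T\to\infty}\frac1T\int_0^Tp(t)e^{-i\lambda t}\,dt,\qquad\lambda\in\mathbb R,$$
*exist and determine $p$. In particular, if $p\ge0$, then $|\hat p(\lambda)|\le\hat p(0)$, and $\hat p(0)=0$ forces $p=0$.*

(ii) *Let $F$ be bounded and continuous on $[0,\infty)$. If the translates $F(\cdot+T)$, $T\ge0$, form a relatively compact set in the supremum norm, then $F$ is the sum of an almost periodic function and a function tending to zero.*

We shall often use the dynamic programming inequality
$$s(T,u(0))\le J(0,t,u)+s(T-t,u(t)),\qquad0\le t\le T.\tag{3.1}$$
It is an equality if $u$ is $f$-optimal on $[0,T]$. By (1.1), $u$ is agreeable exactly when, for each $t$, the difference of the two sides tends to zero as $T\to\infty$.

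**Lemma 3.6.** *The function $s$ is bounded and Lipschitz on $[0,\infty)\times B_R$ for every $R$.*

*Proof.* Since $f\ge-a$, and since one may begin by resting at $x$,
$$-ah\le\sigma^f(0,T+h,x)-\sigma^f(0,T,x)\le hf(x,0),\qquad h\ge0.$$
For $x,y\in B_R$ and $h=|x-y|$, beginning with the segment from $x$ to $y$ at unit speed gives $\sigma^f(0,T+h,x)\le C_Rh+\sigma^f(0,T,y)$. These inequalities prove the Lipschitz property. Propositions 3.1 and 3.2 give, for $T\ge1$,
$$\pi(x)-\max_{B_{R'}}\pi\le s(T,x)\le\pi(x)-\min\pi.\qquad\square$$

We call $W:\mathbb R\times\mathbb R^n\to\mathbb R$ a *subsolution* if it is Lipschitz on each $\mathbb R\times B_R$, almost periodic in its first variable, and satisfies
$$W(T,u(0))\le J(0,t,u)+W(T-t,u(t))\tag{3.2}$$
for all $T\in\mathbb R$, $t>0$ and a.c. $u$.

**Lemma 3.7.** *There is a subsolution $w$ such that $s(T,\cdot)-w(T,\cdot)\to0$ locally uniformly as $T\to\infty$.*

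*Proof.* Choose $R$ so that $f(x,y)\ge\mu(f)+1$ for $|x|\ge R$, and take $R'$ from Proposition 3.2. Fix $x\in\mathbb R^n$. If $u$ starts at $x$ and is $f$-optimal on $[0,T]$ with $T\ge1$, then
$$J(0,t,u)=s(T,x)-s(T-t,u(t))\le C(x),\qquad 0\le t\le T,$$
by Proposition 3.2 and Lemma 3.6. Put $t_x=C(x)+1$. If $T\ge t_x+1$, then $u$ meets $B_R$ by the time $t_x$. The remaining part of $u$ is $f$-optimal, so $u(t)\in B_{R'}$ for $t\in[t_x,T]$.

Let $t\ge t_x$ and $T_1,T_2\ge1$. Applying (3.1) to optimal functions for the horizons $t+T_1$ and $t+T_2$, we get
$$|s(t+T_1,x)-s(t+T_2,x)|\le\max_{B_{R'}}|s(T_1,\cdot)-s(T_2,\cdot)|.$$
By Lemma 3.6, the functions $s(T,\cdot)$ form a relatively compact set in $C(B_{R'})$. Hence Proposition 3.5(ii) applies to $s(\cdot+t_x+1,x)$. It yields an almost periodic $w(\cdot,x)$ with $s(T,x)-w(T,x)\to0$.

Since the supremum of an almost periodic function is its upper limit at infinity, $w$ inherits from $s$ its Lipschitz bounds and inequality (3.1), now for all real $T$. The Lipschitz bounds make the convergence locally uniform. $\square$

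**Lemma 3.8.** *Let $f$ have ATP and let $R,\delta>0$. There are $L\ge2$ and a neighborhood $\mathscr U$ of $f$ with the following property. If $g\in\mathscr U$ and $u:[0,L]\to B_R$ satisfies $I^g(0,L,u)=U^g(0,L,u(0),u(L))$, then $u$ comes within distance $\delta$ of $H(f)$.*

*Proof.* Join $x,y\in B_R$ to a fixed good function by segments of duration one. This shows that $U^f(0,L,x,y)\le L\mu(f)+C$ for $L\ge2$, with $C$ independent of $L,x,y$.

If the lemma fails, Proposition 3.3 provides, for each integer $k\ge2$, a function $u_k:[0,k]\to B_R$ which stays at distance more than $\delta$ from $H(f)$ and satisfies $J(0,k,u_k)\le C+2$. The numbers $\Gamma(0,t,u_k)$, $t\le k$, are then uniformly bounded. The limit given by Proposition 3.4 is good and stays at distance at least $\delta$ from $H(f)$. This contradicts ATP. $\square$

**Lemma 3.9.** *Let $f$ have ATP. If a subsolution $W$ satisfies $W\le w$ on $\mathbb R\times H(f)$, then $W\le w$ everywhere.*

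*Proof.* Fix $x$ and $\delta>0$. For $T\ge1$, the $f$-optimal functions $u$ on $[0,T]$ starting at $x$ lie in a fixed ball. For large $T$, Lemma 3.8 gives $t\le L$ with $u(t)$ within $\delta$ of $H(f)$. By (3.2) and Lemma 3.7,
$$s(T,x)-W(T,x)\ge(s-W)(T-t,u(t))\ge-C\delta-o(1)\qquad\text{as }T\to\infty,$$
where $C$ does not depend on $\delta$. Thus $\liminf_{T\to\infty}(w-W)(T,x)\ge0$, and Proposition 3.5(i) finishes the proof. $\square$

## 4. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* By Lemma 3.7, $m(x)$ exists and is the mean value of $w(\cdot,x)$. So $m$ is locally Lipschitz. For an a.c. function $u$ and $t>0$, consider
$$\rho(T)=J(0,t,u)+w(T-t,u(t))-w(T,u(0)).\tag{4.1}$$
This function is nonnegative and almost periodic, with mean value $\Delta(0,t,u)$. Hence $\Delta\ge0$. The difference of the two sides of (3.1) is $\rho(T)+o(1)$. By Proposition 3.5(i), the conditions $\rho(T)\to0$, $\rho\equiv0$ and $\Delta(0,t,u)=0$ are equivalent. This proves the characterization of agreeable functions. It also shows that an agreeable $v$ satisfies
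$$w(T,v(0))=J(0,t,v)+w(T-t,v(t)),\qquad T\in\mathbb R,\ t\ge0.\tag{4.2}$$

Since $\Delta$ is additive over intervals, forward translates of $v$ are agreeable, so $v(t)\in E(f)$. By (1.1) and Proposition 3.2, agreeable functions starting in $B_R$ stay in $B_{R'}$. As $\Delta$ vanishes on them, they are good. Closedness of $E(f)$ now follows from Proposition 3.4 and $\Delta\ge0$.

Finally, let $u$ be good and let $u(t_k)\to z$ with $t_k\to\infty$. The function $\Delta(0,\cdot,u)$ is bounded and nondecreasing, so $\Delta(t_k,t_k+t,u)\to0$ for each $t$. By Proposition 3.4, a subsequence of $u(t_k+\cdot)$ converges to a function on which $\Delta$ vanishes. This function is agreeable, starts at $z$ and lies in $\Omega(u)$. $\square$

*Proof of Theorem 2.2.* Put $\eta=m-\pi$. Then
$$\Delta(0,t,u)-\Gamma(0,t,u)=\eta(u(t))-\eta(u(0)).\tag{4.3}$$
Let $u$ be perfect. Since $\pi(u(t))\le\pi(u(0))-s(t,u(0))$, it is bounded, and therefore good. By (4.3), $\eta(u(t))$ is nondecreasing. Its limit $\eta_0$ is the value of $\eta$ at every point of $\Omega(u)=H(f)$, so it does not depend on $u$. A perfect function starts from every point, whence $\eta\le\eta_0$ on $\mathbb R^n$. If $\eta(u(0))=\eta_0$, then (4.3) gives $\Delta(0,t,u)=0$, and $u$ is agreeable.

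Conversely, let $v$ be agreeable. Then $\Gamma(0,t,v)=\eta(v(0))-\eta(v(t))$ is nonnegative and nondecreasing, and it tends to $\eta(v(0))-\eta_0\le0$. So $v$ is perfect and $\eta(v(0))=\eta_0$. $\square$

## 5. Proof of Theorem 1.1

By Theorem 2.1, $E(f)$ is closed and contains $H(f)$. It is the union of the closures of the ranges of agreeable functions. Each of these closures is connected and contains $H(f)$. Hence $E(f)$ is connected, and the following property holds:

(P) a continuous function which is constant along each agreeable function is constant on $E(f)$.

For $\lambda\ne0$, let $c_\lambda(x)$ be the Fourier coefficient of $w(\cdot,x)$ at $\lambda$. It is locally Lipschitz in $x$. The inequality $|\hat\rho(\lambda)|\le\hat\rho(0)$ for the function (4.1) reads
$$\big|e^{-i\lambda t}c_\lambda(u(t))-c_\lambda(u(0))\big|\le\Delta(0,t,u).\tag{5.1}$$
In particular,
$$c_\lambda(v(t))=e^{i\lambda t}c_\lambda(v(0))\qquad\text{for agreeable }v.\tag{5.2}$$
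By (P), each $|c_\lambda|$ is constant on $E(f)$. There are two cases.

Assume first that all these constants are zero. Then $w=m=\pi+\eta_0$ on $\mathbb R\times H(f)$, with $\eta_0$ as in Section 4. The inequality $\Gamma\ge0$, applied to unit speed segments, shows that $\pi$ is locally Lipschitz. The same inequality then shows that $\pi+\eta_0$ is a subsolution. By Lemma 3.9, $w\ge\pi+\eta_0$ everywhere. But the mean value of $w(\cdot,x)$ is $m(x)\le\pi(x)+\eta_0$, so $w=\pi+\eta_0$. Hence $s(T,\cdot)\to\pi+\eta_0$ locally uniformly, and $E(f)=\mathbb R^n$ by Theorem 2.2. This is (I).

Assume now that $|c_\lambda|=b>0$ on $E(f)$ for some $\lambda\neq0$. Since $c_{-\lambda}=\overline{c_\lambda}$, we may take $\lambda>0$. For $x\in E(f)$ the function $w(\cdot,x)$ is nonconstant, so $s(\cdot,x)$ has no limit. Put $\Theta=c_\lambda/b$; the required identity is (5.2).

Suppose that $\Theta=e^{i\phi}$ on $H(f)$, with $\phi$ real and continuous. Theorem 2.1 gives an agreeable $v$ with values in $H(f)$, and (5.2) implies $\phi(v(t))=\phi(v(0))+\lambda t$. This is impossible because $H(f)$ is compact. So $\Theta$ is essential on $H(f)$. As $\mathbb R^n$ admits no essential map, $E(f)\ne\mathbb R^n$.

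It remains to prove nondifferentiability. Let $v$ be agreeable and $x=v(0)$. Almost everywhere,
$$f(v,v')-\mu(f)=-(m\circ v)'\le C|v'|,$$
so $|v'|\le C_1$ by A(ii). For $k,h>0$, apply (5.1) to $u(t)=v(t/k)$ on $[0,kh]$. Using (5.2) and $\Delta(0,h,v)=0$, we find
$$2b\,\Big|\sin\frac{\lambda(k-1)h}2\Big|\le\int_0^h\big[kf(v,v'/k)-f(v,v')\big]dt-(k-1)h\mu(f).$$
Add these inequalities for $k=1\pm\varepsilon$, where $0<\varepsilon<1$, divide by $h$, and let $h\to0$. The result is
$$2b\lambda\varepsilon\le\max_{|y|\le C_1}\Big[(1+\varepsilon)f\Big(x,\frac y{1+\varepsilon}\Big)+(1-\varepsilon)f\Big(x,\frac y{1-\varepsilon}\Big)-2f(x,y)\Big].$$
If the convex function $f(x,\cdot)$ were differentiable, it would be of class $C^1$, and the right-hand side would be $o(\varepsilon)$. This contradiction completes the proof of (II) and of Theorem 1.1. $\square$

## 6. Proof of Theorem 1.3

Theorem 1.1 shows that assertion 1 implies assertion 2. It also gives the necessity in the last statement.

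The sufficiency in the last statement reduces to the implication from 2 to 1. Indeed, an essential map on a connected manifold has nonzero degree on some loop in $M\setminus\partial M$. If $\dim M=1$, then $M$ is itself a simple closed curve. Otherwise, put the loop in general position, cut it at its double points, keep a simple piece of nonzero degree and round its corners.

Assume assertion 2. Write $d(x)=\operatorname{dist}(x,M)$. The symbol $O(d)$ denotes a quantity bounded in modulus by $d(x)$ times a continuous function of $x\in\mathbb R^n$.

*Step 1: a phase and a distance function.* The set $M$ has locally positive reach. By [6, Theorem 4.8], it has an open neighborhood $N\subset\{d<1\}$ on which the nearest point projection $P:N\to M$ is well defined and locally Lipschitz, with local Lipschitz constant at most $1+O(d)$. Near $K$ the map $P$ is smooth.

Compose the map in assertion 2 with $P$, and approximate the result by a smooth map $N\to\mathbb S^1$. Orient $K$, with unit tangent $\tau$, so that the degree $j$ on $K$ is positive. Put $\lambda=2\pi j/\operatorname{length}(K)$ and write the smooth map as $e^{i\lambda\vartheta}$, where $\vartheta$ is defined modulo $2\pi/\lambda$. The function $\nabla\vartheta\cdot\tau-1$ has integral zero over $K$. After subtracting a smooth real function from $\vartheta$, we may therefore assume that
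$$\nabla\vartheta\cdot\tau=1\quad\text{on }K.$$
Choose a smooth $\chi:\mathbb R^n\to[0,1]$, supported in $N$ and equal to $1$ on an open neighborhood $N_0$ of $M$. Set $\omega=\chi\nabla\vartheta$.

For $p\in M$ let $\ell_0(p)$ be the least length of a path in $M$ from $p$ to $K$. It is finite and attained, since $M$ is connected and closed. Put
$$\ell=\chi\,(\ell_0\circ P)+(1-\chi)\operatorname{dist}(\cdot,K).$$
This function is nonnegative and locally Lipschitz. It satisfies $\ell\ge\operatorname{dist}(\cdot,K)-1$, and $|\nabla\ell|\le1+O(d)$ almost everywhere. Outside $N_0$ the last estimate is automatic, because $d$ is bounded away from zero on bounded subsets of $\mathbb R^n\setminus N_0$.

We claim that there is a smooth compactly supported vector field $\xi$ on $\mathbb R^n$ with
$$\xi=\tau\ \text{ on }K,\qquad|\xi|<1\ \text{ off }K,\qquad\nabla\ell\cdot\xi=O(d)\ \text{ a.e.}\tag{6.1}$$
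Near $K$, the normal exponential map identifies $M$ with a neighborhood of the zero section in the normal bundle of $K$ in $M$, and identifies $\ell_0$ with the fibre norm. Lift $\tau$ horizontally by a metric connection and normalize. This gives a smooth unit field $\xi_0$, tangent to $M$ and equal to $\tau$ on $K$, whose flow preserves $\ell_0$.

Set $\xi=\beta\,(\xi_0\circ P)$, where $\beta\ge0$ is smooth, is supported close to $K$, equals $1$ on $K$ and is less than $1$ elsewhere. We have $DP(x)\xi_0(Px)=\xi_0(Px)+O(d)$ on the support of $\beta$. This gives the last part of (6.1) where $\ell>0$. Where $\ell=0$, the gradient of $\ell$ vanishes if it exists. The claim is proved.

Define the seminorms
$$\|y\|_x=\big|y-(\xi(x)\cdot y)\,\xi(x)\big|\le|y|.$$
For $y\ne0$, we have $\|y\|_x=0$ exactly when $x\in K$ and $y$ is parallel to $\tau(x)$. By (6.1), $|\nabla\ell(x)\cdot y|\le\|y\|_x+O(d)|y|$ for almost every $x$ and all $y$. The bound can be taken continuous in $x$. Mollifying $\ell$ therefore shows that every a.c. function $u$ satisfies
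$$|(\ell\circ u)'|\le\|u'\|_u+O(d(u))|u'|\qquad\text{a.e.}\tag{6.2}$$

*Step 2: the integrand.* Since $\ell$ tends to infinity at infinity, there is a continuous $\kappa:[0,\infty)\to[1,\infty)$ with $\kappa(\ell(x))\ge1+|\omega(x)|$ for all $x$. Put
$$\alpha(r)=2+2r,\qquad\nu(r)=\int_0^r\kappa,\qquad\Pi(r)=\int_0^r\alpha\kappa .$$
From now on $\alpha$ and $\kappa$ are evaluated at $\ell(x)$. Define
$$\begin{aligned}G(x,y)&=\kappa\|y\|_x+\big|\kappa\|y\|_x+\omega\cdot y-1\big|\\&=\max\{1-\omega\cdot y,\ 2\kappa\|y\|_x+\omega\cdot y-1\}.\end{aligned}$$
This function is continuous and convex in $y$, and $G\ge|\omega\cdot y-1|$. Outside the support of $\xi$ we have $G\ge\max\{\kappa|y|,1-\kappa|y|\}\ge1/2$.

Consider
$$\begin{aligned}W_0(T,x)&=\lambda^{-1}\chi(x)\sin\big(\lambda[\vartheta(x)+T]\big),\\ W_1(T,x)&=\Pi(\ell(x))+\lambda^{-1}\chi(x)\sin\big(\lambda[\vartheta(x)-\nu(\ell(x))+T]\big).\end{aligned}$$
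Both functions are periodic in $T$ and Lipschitz on each $\mathbb R\times B_R$, and they agree for $x\in K$.

We claim that, for a sufficiently large continuous function $\Lambda\ge1$, the penalty $F(x,y)=\Lambda(x)d(x)\sqrt{1+|y|^2}$ satisfies
$$|\nabla_xW_0\cdot y-\partial_TW_0|\le G+F\tag{6.3}$$
everywhere, and
$$-\frac d{dt}W_1(T-t,u(t))\le(\alpha G+F)(u(t),u'(t))\qquad\text{a.e.}\tag{6.4}$$
for all $T$ and all a.c. $u$.

At points outside $N_0$, both inequalities follow from the Lipschitz bounds and the local lower bound on $d$. In $N_0$, the left-hand side of (6.3) is at most $|\omega\cdot y-1|\le G$. To prove (6.4) in $N_0$, put $q=\|u'\|_u+(\ell\circ u)'$. The left-hand side is at most
$$\alpha\kappa(\|u'\|_u-q)+\big|\kappa\|u'\|_u+\omega\cdot u'-1-\kappa q\big|\le\alpha G+\alpha\kappa(|q|-q).$$
By (6.2), $|q|-q\le O(d(u))|u'|$. This proves the claim.

Let $\zeta$ be a smooth, even, compactly supported probability density on $\mathbb R^n$, and put
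$$\widetilde G(x,y)=\int G(x,y+d(x)z)\,\zeta(z)\,dz.$$
Then $\widetilde G$ is continuous and convex in $y$, and $\widetilde G\ge G$ by Jensen's inequality. It equals $G$ for $x\in M$ and is smooth in $y$ for $x\notin M$. With $\varphi=W_0(0,\cdot)$ and a constant $\mu$, define
$$f(x,y)=\alpha\widetilde G(x,y)+F(x,y)+2(|y|-1)_+^2+\nabla\varphi(x)\cdot y+\mu .\tag{6.5}$$
By (6.3), $|\nabla\varphi\cdot y|\le1+G+F$. Therefore
$$f\ge(1+2\ell)G+|y|^2+\mu-3.$$
The lower bounds on $G$ and $\ell$ show that (2.1) holds for large $\mu$. Fix such a $\mu$. Then $f\in\mathscr A$, and $f(x,\cdot)$ is differentiable for every $x\notin M$.

*Step 3: the turnpike.* For every a.c. $u$,
$$Z(T,u):=I^f(0,T,u)-\mu T-\varphi(u(T))+\varphi(u(0))\ge\int_0^TG(u,u')\,dt,$$
and $Z(\cdot,u)$ is nondecreasing. It vanishes for the motion $u'=\tau(u)$ along $K$. Since $\varphi$ is bounded, $\mu(f)=\mu$.

Let $u$ be good and $z\in\Omega(u)$. Then $Z(\cdot,u)$ is bounded. Proposition 3.4, applied to translates of $u$, gives a function $\bar u$ in $\Omega(u)$ with $\bar u(0)=z$ and $Z(\cdot,\bar u)=0$. Hence $G(\bar u,\bar u')=0$ a.e., which means that $\|\bar u'\|_{\bar u}=0$ and $\omega\cdot\bar u'=1$. Thus $\bar u$ lies in $K$ and $\bar u'=\tau(\bar u)$. It follows that $z\in K\subset\Omega(u)$. So $f$ has ATP and $H(f)=K$.

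*Step 4: the inclusion $E(f)\subset M$.* Integrating (6.3) along $(T-t,u(t))$ and using (6.5), we get
$$J(0,T,u)\ge W_0(T,u(0))-\varphi(u(0)).$$
Equality holds for the motion along $K$. Therefore
$$s(T,z)=W_0(T,z)-\varphi(z),\qquad z\in K.\tag{6.6}$$
This has no limit as $T\to\infty$, so alternative (II) of Theorem 1.1 holds. Since $f(x,\cdot)$ is differentiable for $x\notin M$, we conclude that $E(f)\subset M$.

*Step 5: the inclusion $M\subset E(f)$.* By (6.4), $W=W_1-\varphi$ is a subsolution. By (6.6), it equals $w$ on $\mathbb R\times K$. Lemma 3.9 gives $W\le w$.

Let $x\in M$, and let $\gamma$ be a shortest path in $M$ from $x$ to $K$, parametrized by length. Then $(\ell\circ\gamma)'=-1$, and (6.2) forces $\|\gamma'\|_\gamma=1$ a.e. The function $\kappa+\omega\cdot\gamma'$ is bounded and at least $1$. Use its integral as a new time parameter, and continue along $K$ with velocity $\tau$. We obtain an a.c. function $v:[0,\infty)\to M$ with $v(0)=x$ and
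$$|v'|\le1,\qquad-(\ell\circ v)'=\|v'\|_v,\qquad\kappa\|v'\|_v+\omega\cdot v'=1\qquad\text{a.e.}$$
Along $v$, the phase $\vartheta-\nu(\ell)$ increases at unit rate, and
$$f(v,v')-\mu=\frac d{dt}\big[\varphi(v)-\Pi(\ell(v))\big].$$
Thus $v$ gives equality in (3.2) for $W$. For all large $t$ we have $v(t)\in K$, and so
$$J(0,t,v)+w(T-t,v(t))=W(T,x)\le w(T,x),\qquad T\in\mathbb R.$$
Taking mean values in $T$ gives $\Delta(0,t,v)=0$ for large $t$, hence for all $t$. By Theorem 2.1, $v$ is agreeable. This completes the proof of Theorem 1.3. $\square$

## 7. Proof of Theorem 1.4

We shall replace the beginning of a $g$-optimal function by the given agreeable function. This delays the middle part and shortens the final part. The loss at the end will be balanced by a gain at the beginning.

For $h\ge0$ put
$$D_h(z)=\sup_{q\in\mathbb R}\big[w(q-h,z)-w(q,z)\big].$$
This function is continuous. By (4.2) it is constant along agreeable functions, so by (P) it has a constant value $D_h$ on $E(f)$.

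Let $v$ be agreeable, and let $x=v(0)$, $T_0>0$ and $\delta\in(0,1)$. By Proposition 3.2, there is a ball $B_R$ containing the range of $v$ and the ranges of all $g$-optimal functions from $x$, for $g$ near $f$ and horizons at least $1$. Below, $C$ denotes constants depending only on $f$ and $R$.

Take $L$ and a neighborhood of $f$ from Lemma 3.8. Since $\Omega(v)=H(f)$, there is $L_1$ such that every point of $H(f)$ is within $\delta$ of $v([L+T_0+1,L_1])$. By Lemma 3.7, there is $L_2\ge L_1+3$ such that
$$|s-w|\le\delta\quad\text{on }[L_2-L_1-2,\infty)\times B_R.\tag{7.1}$$

Let $T\ge2L+L_2+2$, let $g$ be near $f$, and let $u$ be $g$-optimal on $[0,T]$ with $u(0)=x$. Lemma 3.8 gives $t_1\in[1,L+1]$ and $r\in[L_2,L_2+L]$ such that
$$y_1=u(t_1),\qquad y_2=u(T-r)$$
are within $\delta$ of $H(f)$. Note that $t_1<T-r$. Choose $t_2\in[L+T_0+1,L_1]$ with $|v(t_2)-y_1|\le2\delta$.

Let $u_1$ consist of $v|_{[0,t_2]}$ followed by the unit speed segment to $y_1$. Write its duration as $t_1+h$. Then $0\le h\le L_1+2$ and $|t_2-t_1-h|\le2\delta$. For every real $q$, (4.2) and (3.2) give
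$$J(0,t_2,v)+w(q+t_1-t_2,v(t_2))=w(q+t_1,x)\le J(0,t_1,u)+w(q,y_1).$$
Use the Lipschitz property of $w$ and take the supremum over $q$. Since $v(t_2)\in E(f)$, we obtain
$$J(0,t_1+h,u_1)\le J(0,t_1,u)-D_h+C\delta.\tag{7.2}$$

Let $u_2$ be $f$-optimal on $[0,r-h]$ with $u_2(0)=y_2$. The point $y_2$ is within $\delta$ of $H(f)\subset E(f)$. So (7.1) yields
$$\begin{aligned}J(0,r-h,u_2)=s(r-h,y_2)&\le s(r,y_2)+D_h+C\delta\\&\le J(T-r,T,u)+D_h+C\delta.\end{aligned}\tag{7.3}$$
When we add (7.2) and (7.3), the terms containing $D_h$ and $\mu(f)$ cancel:
$$I^f(0,t_1+h,u_1)+I^f(0,r-h,u_2)\le I^f(0,t_1,u)+I^f(T-r,T,u)+C\delta.\tag{7.4}$$

All four arcs in (7.4) have durations in $[1,L+L_2]$. The $f$-costs of $u_1$ and $u_2$ are bounded independently of $g$ and $T$. The two arcs of $u$ minimize $I^g$ between points of $B_R$, so their $g$-costs are also uniformly bounded for $g$ near $f$, by Proposition 3.3(i). Proposition 3.3(ii) now gives a neighborhood of $f$, independent of $T$, in which (7.4) holds with $I^g$ in place of $I^f$ and $(C+4)\delta$ in place of $C\delta$.

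Concatenate $u_1$, $u|_{[t_1,T-r]}$ and $u_2$. The resulting function $\tilde u$ has duration $T$ and equals $v$ on $[0,T_0]$. Since $g$ is autonomous, the delay does not change the cost of the middle arc. Hence
$$I^g(0,T,\tilde u)\le\sigma^g(0,T,x)+(C+4)\delta .$$
As $\delta$ is arbitrary and $C$ does not depend on it, $v$ is strongly agreeable. $\square$
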